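# A Short Proof of the Finite Sample Debiased Machine Learning Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased machine learning combines an estimated regression and an estimated Riesz representer into an approximately Gaussian estimator of a scalar parameter. Chernozhukov, Newey, and Singh give two finite sample bounds for this approximation, one for arbitrary learners and one suited to ill posed inverse problems, and prove them along separate paths. This note obtains both from one identity, one application of Markov's inequality, and the classical Berry Esseen theorem. The identity contains a free weight. Setting it to the true representer gives the first bound, and setting it to the estimated representer gives the second. The argument covers global and local functionals, allows random learning errors, and improves the dependence on the number of folds.

## 1 Introduction

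This note aims to make the finite sample Gaussian approximation of Chernozhukov, Newey, and Singh [5, Theorem 5.1] verifiable in a page. That theorem converts the mean square errors of two black box learners into a bound on the distance between the law of the debiased estimator and a Gaussian law. It applies, for instance, to treatment effects and to functionals of instrumental variable regressions.

The obstacle to a single proof is the product of the two learning errors. Under the hypotheses of the first bound, this product may have infinite variance. For the second bound, a first moment estimate of the product is too crude. The original proof therefore expands the estimator into three remainders, bounds each on every fold, and then repeats the analysis with a different treatment of the product.

Conceptually, the two paths are the same. Add and subtract the regression error multiplied by a bounded weight. Each set of hypotheses supplies such a weight, and the rest of the argument does not depend on which one is used. Then divide each remainder by its own conditional norm. A single random variable with mean at most two now controls all remainders on all folds. No Gateaux derivative, Taylor expansion, or union bound over folds is needed.

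Statistically, the shorter argument gives a stronger result. With $L$ folds, the factor $L$ in [5] becomes $L^{1/2}$ on the first order terms and disappears from the product term. The folds may have unequal sizes, and the second bound no longer requires the true representer to be bounded.

## 2 Related work

The theorem and its framework are due to [5], whose arXiv numbering is used throughout. Sample splitting in semiparametric estimation goes back at least to [8]. The practice of conditioning on the training folds and applying a moment inequality is familiar from [3]. The product form of the bias is the mixed bias property studied in [13].

The shortest related arguments known to me are asymptotic, and they fall into two groups. One group separates the bias from a centered empirical average. It requires the whole estimated moment function to converge in mean square, or conditions that imply this; see [7, Proposition 2], [2, Corollary 2], and [1, Theorem 1]. Such conditions are unavailable for the first bound of [5]. The other group separates the linear terms from the product, and controls the product by its first moment; see [4] and [6, Appendix E]. That estimate loses the projected errors in the second bound of [5]. The identity below contains both known decompositions. The contribution here is to run them as one argument, with one tail bound.

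Later finite sample results concern other settings: nested regressions [9], many parameters [12], and coverage in randomized trials [11]. The last step below, which transfers a Gaussian approximation to a nearby random variable, is classical [10, Chapter 1]. The only quoted result in the proof is the Berry Esseen theorem with the constant of [14].

## 3 Framework and examples

The data are independent copies $(Y_i,W_i)$ $(i=1,\dots,n)$ of $(Y,W)$. The target is $\theta_0=E\{m(W,\gamma_0)\}$, where $\gamma_0$ belongs to a linear space $\Gamma$ of square integrable functions of a subvector $W_1$ of $W$. The minimal Riesz representer $\alpha_0$, written $\alpha_0^{\min}$ in [5], belongs to a linear space $\mathcal A$ of square integrable functions of a subvector $W_2$. With residual $e=Y-\gamma_0(W)$, these functions satisfy

$$
E\{m(W,\gamma)\}=E\{\alpha_0(W)\gamma(W)\}\quad(\gamma\in\Gamma),\qquad E\{\alpha(W)e\}=0\quad(\alpha\in\mathcal A). \tag{1}
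$$

In each setting of [5], the equations (1) follow directly from the definitions.

**Example 3.1 (Regression or projection).** Let $W_1=W_2=W$. By definition, $\alpha_0$ is the unique element of the closure of $\Gamma$ that satisfies the first equation. If $\gamma_0(W)=E(Y\mid W)$, the second equation holds with $\mathcal A=\mathbb L_2$. If $\gamma_0$ is the projection of $Y$ onto $\Gamma$, it holds with $\mathcal A$ the closure of $\Gamma$.

**Example 3.2 (Instrumental variable regression).** Let $\gamma_0$ solve $E(e\mid W_2)=0$, and let $\mathcal A$ contain all square integrable functions of $W_2$. Let $\eta_0$ be the element of the closure of $\Gamma$ with $E\{m(W,\gamma)\}=E\{\eta_0(W_1)\gamma(W_1)\}$ on $\Gamma$. Here $\alpha_0$ is defined as the unique solution of $E\{\alpha_0(W_2)\mid W_1\}=\eta_0(W_1)$. Iterated expectations give both equations in (1).

A local functional is a limit $\theta_0^{\lim}=\lim_{h\to0}\theta_0^h$, where $\theta_0^h=E\{m_h(W,\gamma_0)\}$ and $m_h$ is $m$ multiplied by a kernel weight of bandwidth $h$. In that case all assumptions and notation refer to $m_h$ at a fixed $h$.

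**Assumption 3.1 (Linearity and mean square continuity).** The map $\gamma\mapsto m(w,\gamma)$ is linear. For some $\bar Q<\infty$ and $q>0$, every $\gamma$ in $\Gamma$ satisfies $E\{m(W,\gamma)^2\}\le\bar Q\,[E\{\gamma(W)^2\}]^q$.

Linearity is stated in the form used in the original proof [5, Section D.1]. Supplement A shows that linearity in expectation alone would not suffice.

## 4 Algorithm

The estimator is the usual cross fitted one [3, 5].

**Algorithm 4.1 (Debiased machine learning).** Fix a partition of $\{1,\dots,n\}$ into folds $I_1,\dots,I_L$ of sizes $n_\ell\ge1$.

1. Using only observations outside $I_\ell$, construct $\hat\gamma_\ell$ in $\Gamma$ and $\hat\alpha_\ell$ in $\mathcal A$.
2. Return
$$
\hat\theta=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\big[m(W_i,\hat\gamma_\ell)+\hat\alpha_\ell(W_i)\{Y_i-\hat\gamma_\ell(W_i)\}\big].
$$

The oracle $\bar\theta$ is the same average with $(\gamma_0,\alpha_0)$ in place of $(\hat\gamma_\ell,\hat\alpha_\ell)$.

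## 5 Validity of Gaussian approximation

The oracle error $\bar\theta-\theta_0$ is the sample mean of $\psi_0=m(W,\gamma_0)+\alpha_0(W)e-\theta_0$, which is centered by (1). Let $\sigma^2=E(\psi_0^2)$ and $\kappa^3=E(|\psi_0|^3)$, with $0<\sigma<\infty$ so that standardization makes sense. Let $c^{BE}=0.4748$, let $\Phi$ be the standard Gaussian distribution function, and write

$$
d(X)=\sup_{z\in\mathbb R}|\mathrm{pr}(X\le z)-\Phi(z)|,\qquad T=\frac{n^{1/2}}{\sigma}(\hat\theta-\theta_0).
$$

Denote by $E_0$ the expectation over a fresh draw of $(Y,W)$ with all fitted functions held fixed, and put $\|f\|=\{E_0(f^2)\}^{1/2}$.

**Definition 5.1 (Mean square error).** With $u_\ell=\hat\gamma_\ell-\gamma_0$ and $v_\ell=\hat\alpha_\ell-\alpha_0$, the mean square errors and their projected versions are

$$
\begin{aligned}
\mathcal R_\gamma&=\max_\ell\|u_\ell\|^2,&\qquad \mathcal P_\gamma&=\max_\ell\|E_0(u_\ell\mid W_2)\|^2,\\
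\mathcal R_\alpha&=\max_\ell\|v_\ell\|^2,& \mathcal P_\alpha&=\max_\ell\|E_0(v_\ell\mid W_1)\|^2.
\end{aligned}
$$

These four quantities depend on the training data, and the theorem treats them as random.

**Theorem 5.1 (Finite sample Gaussian approximation).** *Let Assumption 3.1 hold, let $E(e^2\mid W)\le\bar\sigma^2$, and fix $\epsilon$ in $(0,1)$. Consider either of two cases.*

*(i) If $\|\alpha_0\|_\infty\le\bar\alpha$, set*
$$
b=\bar\alpha,\qquad B=(\mathcal R_\gamma\mathcal R_\alpha)^{1/2},\qquad C=0.
$$

*(ii) If $\|\hat\alpha_\ell\|_\infty\le\bar\alpha'$ for every $\ell$, set*
$$
b=\bar\alpha',\qquad B=0,\qquad C=(\mathcal P_\gamma\mathcal R_\alpha)^{1/2}\wedge(\mathcal R_\gamma\mathcal P_\alpha)^{1/2}.
$$

*Define*
$$
A=\bar Q^{1/2}\mathcal R_\gamma^{q/2}+b\,\mathcal R_\gamma^{1/2}+\bar\sigma\,\mathcal R_\alpha^{1/2},\qquad
\Delta=\frac1\sigma\Big\{\Big(\frac{2L}{\epsilon}\Big)^{1/2}A+\frac2\epsilon\,n^{1/2}B+n^{1/2}C\Big\}.
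$$

*Then $n^{1/2}\sigma^{-1}|\hat\theta-\bar\theta|\le\Delta$ with probability at least $1-\epsilon$, and for every constant $t\ge0$,*
$$
d(T)\le c^{BE}\Big(\frac\kappa\sigma\Big)^3n^{-1/2}+\frac{t}{(2\pi)^{1/2}}+\epsilon+\mathrm{pr}(\Delta>t). \tag{2}
$$

*For a local functional, $T$ may be centered at $\theta_0^{\lim}$ instead, at the cost of adding $\Delta_h/(2\pi)^{1/2}$ to the right side, where $\Delta_h=n^{1/2}\sigma^{-1}|\theta_0^h-\theta_0^{\lim}|$.*

Enlarging the constants recovers the original result.

**Corollary 5.1 (Theorem 5.1 of [5]).** *In case (i), Theorem 5.1 remains true with $\Delta$ replaced by*
$$
\Delta_1=\frac{3L}{\epsilon\sigma}\Big\{(\bar Q^{1/2}+\bar\alpha)\mathcal R_\gamma^{q/2}+\bar\sigma\mathcal R_\alpha^{1/2}+(n\mathcal R_\gamma\mathcal R_\alpha)^{1/2}\Big\}.
$$

*If the condition in (ii) also holds, it remains true with $\Delta$ replaced by*
$$
\Delta_2=\frac{4L}{\epsilon^{1/2}\sigma}\Big\{(\bar Q^{1/2}+\bar\alpha+\bar\alpha')\mathcal R_\gamma^{q/2}+\bar\sigma\mathcal R_\alpha^{1/2}\Big\}+\frac1\sigma\Big\{(n\mathcal P_\gamma\mathcal R_\alpha)^{1/2}\wedge(n\mathcal R_\gamma\mathcal P_\alpha)^{1/2}\Big\}.
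$$

*In particular, when $\Delta_j$ $(j=1,2)$ is evaluated at nonrandom rates that bound the errors,*
$$
d(T)\le c^{BE}\Big(\frac\kappa\sigma\Big)^3n^{-1/2}+\frac{\Delta_j}{(2\pi)^{1/2}}+\epsilon. \tag{3}
$$

*For a local functional centered at $\theta_0^{\lim}$, (3) holds with $\Delta_j+\Delta_h$ in place of $\Delta_j$.*

The proof in [5] treats the errors as nonrandom rates common to all folds, which is the reading in (3). If the rates hold only with probability $1-\delta$, then (2) adds $\delta$ to the right side of (3). Supplement A shows that realized random errors cannot simply be inserted in (3). Supplement B contains the complete proof and does not rely on Supplement A.

## A Discussion

### A.1 Comparison with the original proof

| | Proof in [5] | Supplement B |
|---|---|---|
| Preparatory propositions | seven | none |
| Decomposition | Gateaux derivatives and Taylor expansion | one algebraic identity |
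| Variance calculations | three | one |
| Tail events | $3L$ for each bound | one |
| Oracle approximation | proved separately for each bound | proved once |

The expansion in [5, Proposition D.3] has a factor $1/2$ on the product term. Identity (4) below shows that the exact term is $-u_\ell v_\ell$. By Corollary 5.1, the constants stated in the theorem of [5] are valid nonetheless.

### A.2 Reading the statement

Two examples explain the conventions above. In both, $W$ is uniform on $\{-1,1\}$, $Y=1+e$ with $e$ standard Gaussian and independent of $W$, and $\Gamma$ consists of the constants. In both, $\gamma_0=\alpha_0=\theta_0=\sigma=1$.

**Example A.1 (Random errors).** Take $m(w,\gamma)=\gamma$ and two equal folds. Let $\xi_\ell$ indicate that the first observation outside $I_\ell$ has $W=1$, and set $\hat\gamma_\ell=\hat\alpha_\ell=1+\xi_\ell$. Then
$$
T=-n^{1/2}(\xi_1+\xi_2)/2+O_p(1),
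$$
and taking $z=-n^{1/4}$ gives $\liminf d(T)\ge3/4$. Yet all learning errors vanish with probability $1/4$. For $\epsilon=1/8$ and large $n$, inequality (3) with realized errors therefore fails with probability at least $1/4>\epsilon$. Random errors require a term such as the last one in (2).

**Example A.2 (Linearity in expectation only).** Take $m(w,\gamma)=\gamma+w\gamma\,1(\gamma\ne1)$. Its expectation is linear in $\gamma$, and its second moment is at most $2\gamma^2$. With $\hat\gamma_\ell=1+1/n$ and $\hat\alpha_\ell=1$, we have $\Delta_j\to0$ for fixed $L$ and $\epsilon$. However, $\hat\theta$ is the sample mean of $Y+(1+1/n)W$, so $T$ converges in law to $\mathcal N(0,2)$. Hence (3) fails for small $\epsilon$ and large $n$.

### A.3 Two variants

For derivative functionals, [5] uses $q=1/2$, with a constant that is uniform only over functions obeying fixed smoothness bounds. Supplement B applies mean square continuity only to the errors $u_\ell$, so Theorem 5.1 holds whenever these satisfy the inequality. Corollary 5.1 then holds if $q\le1$ and $\mathcal R_\gamma\le1$, since these give $\mathcal R_\gamma\le\mathcal R_\gamma^q$. The proof of [5, Proposition D.4] uses this last inequality as well.

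The maxima over folds in Corollary 5.1 can also be avoided when the folds are equal, as in [5]. On the event $Z\le2/\epsilon$ of Supplement B, each $U_\ell^2$ and each $V_\ell$ is at most $2L/\epsilon$. Hence
$$
n^{1/2}|E_\ell(f_\ell+g_\ell)|\le L(2/\epsilon)^{1/2}\|f_\ell\|+(2L/\epsilon)\,n^{1/2}E_0|g_\ell|+n^{1/2}|E_0f_\ell|.
$$
Step 1 of the proof bounds the right side by $\sigma\Delta_j$ computed from the errors of fold $\ell$ alone. Thus $\Delta$ may be replaced by the average of these foldwise values of $\Delta_j$.

## B Proof of main result

### B.1 Main argument

**Lemma B.1 (Berry Esseen theorem [14]).** *Let $X_1,\dots,X_n$ be independent and identically distributed with mean zero, variance $\sigma^2$ in $(0,\infty)$, and $E(|X_1|^3)=\kappa^3$. Then*
$$
d\Big(\frac{1}{\sigma n^{1/2}}\sum_{i=1}^nX_i\Big)\le c^{BE}(\kappa/\sigma)^3n^{-1/2}.
$$

The lemma is applied only to the oracle. Any proof must use or reprove it, because it is the special case of (3) with exact learners and $\epsilon\to0$.

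**Proof of Theorem 5.1.**

*1. One identity.* For any weight $\beta_\ell$, linearity of $m$ gives

$$
\{m(W,\hat\gamma_\ell)+\hat\alpha_\ell(e-u_\ell)\}-\{m(W,\gamma_0)+\alpha_0e\}
=\underbrace{m(W,u_\ell)+v_\ell e-\beta_\ell u_\ell}_{f_\ell}+\underbrace{(\beta_\ell-\hat\alpha_\ell)u_\ell}_{g_\ell}. \tag{4}
$$

The left side is the difference between the summands of $\hat\theta$ and $\bar\theta$. Choose the weight that is known to be bounded by $b$: take $\beta_\ell=\alpha_0$ in case (i) and $\beta_\ell=\hat\alpha_\ell$ in case (ii). Then

$$
\|f_\ell\|\le A,\qquad E_0|g_\ell|\le B,\qquad |E_0f_\ell|\le C. \tag{5}
$$

The first bound is the triangle inequality, since $\|m(W,u_\ell)\|\le\bar Q^{1/2}\|u_\ell\|^q$, $\|v_\ell e\|\le\bar\sigma\|v_\ell\|$, and $\|\beta_\ell u_\ell\|\le b\|u_\ell\|$. For the others, (1) gives $E_0f_\ell=E_0\{(\alpha_0-\beta_\ell)u_\ell\}$.

In case (i), $E_0f_\ell=0$ and $E_0|g_\ell|=E_0|u_\ell v_\ell|\le B$ by the Cauchy Schwarz inequality. In case (ii), $g_\ell=0$ and
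$$
-E_0f_\ell=E_0(u_\ell v_\ell)=E_0\{E_0(u_\ell\mid W_2)\,v_\ell\}=E_0\{u_\ell\,E_0(v_\ell\mid W_1)\},
$$
so the same inequality gives $|E_0f_\ell|\le C$. The two cases play no further role.

*2. One tail bound.* Write $E_\ell$ for the average over $I_\ell$, and let $w_\ell=n_\ell/n$. Define

$$
U_\ell=\frac{n_\ell^{1/2}\,|E_\ell f_\ell-E_0f_\ell|}{\|f_\ell\|},\qquad
V_\ell=\frac{E_\ell|g_\ell|}{E_0|g_\ell|},\qquad
Z=\sum_{\ell=1}^L\Big(\frac{U_\ell^2}{L}+w_\ell V_\ell\Big).
$$

If a denominator vanishes, so does its numerator almost surely, and the ratio is set to zero. Given the observations outside $I_\ell$, the functions $f_\ell$ and $g_\ell$ are fixed and the observations in $I_\ell$ are independent copies of $(Y,W)$. Hence $E(U_\ell^2)\le1$ and $E(V_\ell)\le1$, so $E(Z)\le2$.

By (4), $\hat\theta-\bar\theta=\sum_\ell w_\ell E_\ell(f_\ell+g_\ell)$. By (5), the Cauchy Schwarz inequality, and $\sum_\ell w_\ell=1$,

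$$
n^{1/2}|\hat\theta-\bar\theta|\le A\sum_\ell w_\ell^{1/2}U_\ell+n^{1/2}B\sum_\ell w_\ell V_\ell+n^{1/2}C
\le A(LZ)^{1/2}+n^{1/2}BZ+n^{1/2}C.
$$

Markov's inequality gives $Z\le2/\epsilon$ with probability at least $1-\epsilon$. On that event the right side is at most $\sigma\Delta$, which proves the first claim.

*3. Transfer from the oracle.* Let $S=n^{1/2}\sigma^{-1}(\bar\theta-\theta_0)$. Put $s=t$, or $s=t+\Delta_h$ if $T$ is centered at $\theta_0^{\lim}$. By step 2, $\mathrm{pr}(|T-S|>s)\le p$, where $p=\epsilon+\mathrm{pr}(\Delta>t)$. Therefore, for every $z$,

$$
\mathrm{pr}(S\le z-s)-p\le\mathrm{pr}(T\le z)\le\mathrm{pr}(S\le z+s)+p.
$$

Since $0\le\Phi'\le(2\pi)^{-1/2}$, it follows that $d(T)\le d(S)+s(2\pi)^{-1/2}+p$. Lemma B.1 bounds $d(S)$, which gives (2) and its local version. $\square$

### B.2 Corollary

**Proof of Corollary 5.1.** Because $\Gamma$ is a linear space, Assumption 3.1 gives $\|m(W,\gamma)\|\le\bar Q^{1/2}\lambda^{q-1}\|\gamma\|^q$ for every $\gamma$ in $\Gamma$ and $\lambda>0$. If $q\ne1$, this forces $m(W,\gamma)=0$ almost surely for each $\gamma$ in $\Gamma$. Then $\alpha_0=0$ by uniqueness and $\psi_0=0$, contrary to $\sigma>0$. So $q=1$.

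The inequalities
$$
(2L/\epsilon)^{1/2}\le3L/\epsilon,\qquad 2/\epsilon\le3L/\epsilon,\qquad(2L/\epsilon)^{1/2}\le4L/\epsilon^{1/2}
$$
now give $\Delta\le\Delta_1$ in case (i) and $\Delta\le\Delta_2$ in case (ii). For (3), take $t$ in (2) to be $\Delta_j$ evaluated at the nonrandom rates, so that $\mathrm{pr}(\Delta>t)=0$. $\square$
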